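\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\alg}{\mathfrak{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{spec}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}

\title{\LARGE \bf
Every Effectively Closed Set is the Stability Region of a Linear
Reaction-Diffusion System with Immobile Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We determine which sets occur as stability regions in two classes of coupled linear Partial Differential Equations (PDEs) with constant coefficients on $[0,\pi]$. In the first class, each component either is immobile or diffuses with Dirichlet or mixed boundary conditions, and the coupling matrix is $B_0+\theta_1B_1+\dots+\theta_mB_m$ with rational $B_j$. The second class is a first-order symmetric hyperbolic analogue. In either class, the sets of parameters $\theta$ for which the spectrum avoids the open right half-plane are exactly the effectively closed subsets of $\R^m$. The sets for which all solutions remain bounded in $L_2$ are exactly the effective $F_\sigma$ sets. Thus one such system is asymptotically stable precisely when its parameter is rational, and another precisely on the Mandelbrot set. It follows that spectral, Lyapunov and asymptotic stability are undecidable in both classes, and that every computable hierarchy of sufficient conditions for these properties is conservative. The results do not concern exponential stability with an unspecified rate.
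\end{abstract}

\section{Introduction}

Many Partial Differential Equation (PDE) models couple quantities which move in space to quantities which do not. Examples include a morphogen and its bound receptors, or the voltage along a nerve fiber and its gating variables. Such models contain parameters, and one wants to know the set of parameters for which the model is stable. For a finite-dimensional system $\dot x=A(\theta)x$ with $A$ affine in $\theta$, this \emph{stability region} is described by finitely many polynomial inequalities.

Considerable effort has gone into making linear PDEs as tractable as matrices by means of Linear Matrix Inequalities (LMIs) and Sum-of-Squares (SOS) optimization, e.g.~\cite{valmorbida}. Peet~\cite{peet2018} eliminated the boundary conditions by taking the highest spatial derivative as the state, and obtained an LMI test which showed little or no conservatism in experiments. This framework was extended to undifferentiated components in~\cite{peet2021}, and to a hierarchy of Lyapunov and exponential stability notions in~\cite{peet2026}. Its success raises the question of how far the analogy with matrices goes. What can a stability region look like, and can any test recover it exactly?

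Negative results are known for other kinds of systems. Stability is undecidable for switched linear systems~\cite{blondel} and for polynomial vector fields~\cite{korda,shevchenko}, and phase diagrams of quantum lattice models can be uncomputable~\cite{bausch}. It is also classical that stability and controllability can depend on arithmetic properties of delays and lengths~\cite{avellar,dager}. None of these works characterizes the stability regions of a class of linear time-invariant PDEs.

We give such a characterization for the systems
\[
x_t=(B_0+\theta_1B_1+\dots+\theta_mB_m)x+A_2x_{ss},\quad s\in[0,\pi].
\]
Here the $B_j$ are constant rational matrices and $A_2$ is diagonal with entries $0$ or $1$. Each diffusing component has the boundary conditions of either Example~1 or Example~2 of~\cite{peet2018}. Let $K$ be the set of $\theta$ for which there is no spectrum in the open right half-plane, and let $L\subseteq K$ be the set for which all solutions are bounded. Call a set effectively closed if an algorithm can list open balls whose union is its complement. Our main result, Theorem~\ref{thm:main}, is that a pair $L\subseteq K$ arises in this way if and only if
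\begin{itemize}
\item $K$ is effectively closed, and
\item $L$ is the union of a computable sequence of effectively closed sets.
\end{itemize}
Moreover, the system can be chosen so that all solutions tend to zero for $\theta\in L$, and some solution grows exponentially for $\theta\notin K$. The same holds for first-order symmetric hyperbolic systems with speeds $0$ and $\pm1$.

The proof starts from the integral identities of~\cite{peet2018}. The two boundary conditions give integral operators which differ by an operator of rank one. From these we build a system whose $n$th mode has a damping rate which depends on the fractional parts of several roots of $2n^2$. Newton's identities turn these fractional parts into an arbitrary integer vector, so that the modes search for solutions of a Diophantine equation. Finally, we realize this system by a PDE.

Coding Diophantine equations by oscillations in one real variable goes back to Richardson~\cite{richardson}; see also~\cite{laczkovich,adamczewski}. Those codings nest sine or floor functions, which our systems cannot do. The recent result~\cite{collins} avoids nesting by using a specially constructed field of coefficients. We use instead the classical construction of Pisot numbers~\cite{bertin}. The last step is a singular perturbation argument of a standard kind~\cite{kokotovic}, carried out to high order.

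In the remainder of the paper we develop these steps, prove the characterization, and give examples. We also show that the obstruction to exact tests disappears if immobile components, or either boundary condition, are excluded from the reaction-diffusion class.

\section{Notation}

We write $H$ for the complex space $L_2[0,\pi]$, $\spec$ for the spectrum, $e^{t\mcl A}$ for the semigroup generated by $\mcl A$, and
\[
\Omega:=\{\lambda\in\mathbb C\,:\,\re\lambda\ge0,\ \lambda\neq0\}.
\]
Unless stated otherwise, $C$ and the constants in $O(\cdot)$ do not depend on $\lambda$, $\theta$ or the mode indices. An operator-valued function on a subset of $\Omega$ is \emph{tame}, with exponent $r\ge1$, if its norm is at most $C(|\lambda|^{-1}+|\lambda|^{-r})$. Sums and products of tame functions are tame.

\section{Preliminaries}\label{sec:prelims}

We consider real vector-valued PDEs on $[0,\pi]$ of the form
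\begin{equation}
x_t=A(\theta)x+A_1x_s+A_2x_{ss},\label{eqn:PDE}
\end{equation}
where $\theta\in\R^m$, $m\ge1$, and $A(\theta)=B_0+\sum_j\theta_jB_j$ with rational matrices $B_j$. A component which is not differentiated is called \emph{immobile}. As in~\cite{peet2021}, it lies in $L_2$ and carries no boundary condition.

In a \emph{reaction-diffusion family}, $A_1=0$ and $A_2$ is diagonal with entries $0$ or $1$. Each diffusing component lies in $W^{2,2}$ and is assigned one of the conditions
\begin{align*}
\text{(D)}\quad &x_j(0)=x_j(\pi)=0,\\
\text{(N)}\quad &x_j(0)=\partial_sx_j(\pi)=0.
\end{align*}
In a \emph{hyperbolic family}, $A_2=0$ and $A_1$ is block diagonal with blocks $0$ and $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The pair $(x_j,x_{j+1})$ belonging to a nonzero block lies in $W^{1,2}$ and satisfies $x_j(0)=0$, together with either (D) $x_j(\pi)=0$ or (N) $x_{j+1}(\pi)=0$.

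In both cases the differential part generates a contraction semigroup on $L_2$. Hence the right side of Eqn.~\eqref{eqn:PDE} defines a generator $\mcl A(\theta)$ for every $\theta$. We say that a generator $\mcl A$ is
\begin{itemize}
\item \emph{spectrally stable} if $\spec\mcl A\subseteq\{\re\lambda\le0\}$;
\item \emph{Lyapunov stable} if $\sup_{t\ge0}\norm{e^{t\mcl A}}<\infty$;
\item \emph{asymptotically stable} if $e^{t\mcl A}x\to0$ for every $x$.
\end{itemize}
Each property implies the one before it.

A subset of $\R^m$ is \emph{effectively open} if it is the union of a recursively enumerable collection of open balls with rational centers and radii. Its complement is \emph{effectively closed}. An \emph{effective $F_\sigma$ set} is a union $\bigcup_{j\ge1}K_j$ of effectively closed sets, where one algorithm lists the balls for all $j$. See~\cite{weihrauch}. The following is due to Davis, Putnam, Robinson and Matiyasevich~\cite{matiyasevich}.

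\begin{theorem}\label{thm:DPRM}
Every recursively enumerable subset of $\Z^d$ is the projection, onto the first $d$ coordinates, of the set of integer zeros of a polynomial with integer coefficients.
\end{theorem}

We also use the Gearhart--Pr\"uss theorem~\cite{engel}: a strongly continuous semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is bounded on $\re\lambda\ge0$.

\section{Comparison of Semigroups}\label{sec:comparison}

We will twice need to transfer stability from a simple model to a larger system. Let
\[
\mcl A=\bmat{\mcl Q&\mcl C\\ \mcl B&\mcl F},
\]
where $\mcl Q,\mcl B,\mcl C$ are bounded and $\mcl F$ is a generator with no spectrum in $\Omega$. Put $R_F=(\lambda-\mcl F)^{-1}$. For $\lambda\in\Omega$, the operator $\lambda-\mcl A$ is invertible if and only if
\[
R(\lambda):=(\lambda-\mcl Q-\mcl CR_F\mcl B)^{-1}
\]
exists, in which case
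\begin{equation}
(\lambda-\mcl A)^{-1}=\bmat{R&R\,\mcl CR_F\\ R_F\mcl BR&R_F+R_F\mcl BR\,\mcl CR_F}.\label{eqn:block}
\end{equation}

\begin{lem}\label{lem:compare}
Suppose $\mcl F$ is asymptotically stable and
\begin{equation}
\int_0^\infty\left(\norm{e^{t\mcl F}\mcl B}+\norm{\mcl Ce^{t\mcl F}}\right)dt<\infty.\label{eqn:L1}
\end{equation}
Let $\mcl M$ be bounded. Suppose $R(\lambda)$ and $(\lambda-\mcl M)^{-1}$ exist on $\Omega$ and, for some $\psi\in L_1(\R)$,
\[
\norm{R(\lambda)-(\lambda-\mcl M)^{-1}}\le\psi(\im\lambda),\qquad\lambda\in\Omega.
\]
If $\mcl M$ is asymptotically stable, then so is $\mcl A$. If $\mcl M$ is not Lyapunov stable, then neither is $\mcl A$.
\end{lem}
\begin{proof}
Let $S_{jl}(t)$ be the blocks of $e^{t\mcl A}$. For large $\re\lambda$, the Laplace transform of $S_{11}(t)-e^{t\mcl M}$ is $R(\lambda)-(\lambda-\mcl M)^{-1}$. The inversion integral converges absolutely. By Cauchy's theorem and dominated convergence, it may be moved to the imaginary axis. The Riemann--Lebesgue lemma then gives $\norm{S_{11}(t)-e^{t\mcl M}}\to0$. This proves the last assertion.

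By Eqn.~\eqref{eqn:block}, we have
\begin{gather*}
S_{12}=S_{11}*\mcl Ce^{t\mcl F},\qquad S_{21}=e^{t\mcl F}\mcl B*S_{11},\\
S_{22}=e^{t\mcl F}+e^{t\mcl F}\mcl B*S_{12}.
\end{gather*}
If $S_{11}\to0$ strongly, then it is bounded, and the other blocks tend to zero strongly by Eqn.~\eqref{eqn:L1} and dominated convergence.
\end{proof}

\section{Fundamental Identities}\label{sec:identity}

For the conditions (D) and (N), the identity of~\cite{peet2018} which recovers $x$ from $x_{ss}$ reads $x=-G_Dx_{ss}$ and $x=-G_Nx_{ss}$, where
\begin{align*}
(G_Nf)(s)&=\int_0^\pi\min(s,s')f(s')ds',\\
(G_Df)(s)&=(G_Nf)(s)-\frac s\pi\int_0^\pi s'f(s')ds'.
\end{align*}
Put $G=G_D$ and $E=\frac12(G_N-G_D)$. In the orthonormal basis $e_n=(-1)^{n+1}\sqrt{2/\pi}\sin ns$, $n\ge1$, we have
\begin{equation}
Ge_n=\frac{e_n}{n^2},\qquad Ef=\ip{f}{v}v,\qquad v=\sum_{n\ge1}\frac{e_n}n.\label{eqn:GE}
\end{equation}

Resolvents of powers of $G$ will lead to the following sums. For a fixed integer $\mu\ge1$ and non-integer $\kappa\to\infty$,
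\begin{equation}
S_\mu(\kappa):=-2\mu\kappa\sum_{l\ge1}\frac{l^{2\mu-2}}{l^{2\mu}-\kappa^{2\mu}}=\pi\cot\pi\kappa+O(1).\label{eqn:cot}
\end{equation}
Indeed, let $\kappa_j=\kappa e^{i\pi j/\mu}$ for $0\le j<\mu$. The summand is $\mu^{-1}\sum_j(l^2-\kappa_j^2)^{-1}$, so the partial fraction expansion of the cotangent gives
\[
S_\mu(\kappa)=\sum_j\frac{\kappa}{\kappa_j}\Big(\pi\cot\pi\kappa_j-\frac1{\kappa_j}\Big).
\]
The terms with $j\ne0$ are bounded.

Thus $S_\mu(\kappa)$ measures the distance from $\kappa$ to the nearest integer. We next show that such distances can store an integer vector. Fix $k\ge2$ and $q=k!$. For $\tau\ge1$ and $1\le j\le k$, let $\delta_j(\tau)$ be $\tau^j/q$ minus a nearest integer. Define
\[
\delta=\max_{j\le k}|\delta_j|,\qquad z_j(\tau)=\frac{j+1}j\,\tau\delta_j\quad(1\le j<k).
\]

\begin{lem}\label{lem:newton}
The vector $z(\tau)$ lies within $O(\delta+\tau\delta^2)$ of $\Z^{k-1}$. Conversely, for every $a\in\Z^{k-1}$ there is a sequence $\tau\to\infty$ along which $\tau\delta$ is bounded and $z(\tau)\to a$.
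\end{lem}
\begin{proof}
Relate numbers $w_1,\dots,w_k$ and $c_1,\dots,c_k$ by
\[
1+\sum_jc_jX^j\equiv\exp\Big(-\sum_j\frac{w_jX^j}j\Big)\pmod{X^{k+1}}.
\]
This is equivalent to Newton's identities
\[
jc_j+w_j+\sum_{0<l<j}c_lw_{j-l}=0,\qquad j\le k.
\]
Note that $jc_j\in q\Z$ implies $c_j\in\Z$. By induction, therefore, all $w_j$ lie in $q\Z$ if and only if all $jc_j$ do.

Take $w_j=\tau^j-q\delta_j\in q\Z$. Then
\[
1+\sum_jc_jX^j\equiv(1-\tau X)\exp\Big(q\sum_j\frac{\delta_jX^j}j\Big).
\]
Comparing coefficients of $X^{j+1}$ gives
\begin{equation}
z_j(\tau)=-(j+1)c_{j+1}/q+O(\delta+\tau\delta^2).\label{eqn:z}
\end{equation}
The first term on the right is an integer, which proves the first claim.

For the converse, set $c_{j+1}=-qa_j/(j+1)$ and $c_1=-qN$, where $N\to\infty$ through the integers. The corresponding $w_j$ lie in $q\Z$. For large $N$, the polynomial $Z^k+c_1Z^{k-1}+\dots+c_k$ has a real root $\tau\in(qN-1,qN+1)$. Write
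\[
1+\sum_jc_jX^j=(1-\tau X)\Big(1+\sum_{1\le j<k}b_jX^j\Big).
\]
Then $b_j=(b_{j+1}-c_{j+1})/\tau$ with $b_k=0$, so $b_j=O(1/\tau)$, with constants depending on $a$. Taking formal logarithms gives $\tau^j-w_j=O(1/\tau)$ for $j\le k$. Hence $w_j/q$ is the integer nearest to $\tau^j/q$ and $\delta=O(1/\tau)$. Now Eqn.~\eqref{eqn:z} gives $z(\tau)\to a$.
\end{proof}

\section{Reformulation of the Stability Region}\label{sec:reform}

In this section and the next, we fix an effectively closed set $K\subseteq\R^m$ and an effective $F_\sigma$ set $L=\bigcup_{j\ge1}K_j\subseteq K$. We may assume that $K_1\subseteq K_2\subseteq\cdots$, and we put $K_{-1}:=K$. Our aim is to express membership in $K$ and $L$ through one real sequence $\Psi_n(\theta)$.

To obtain estimates which are uniform in $\theta$, we use the bounded coordinates
\[
\vartheta=\Big(\frac1{1+\theta_l^2},\frac{\theta_l}{1+\theta_l^2}\Big)_{l\le m}\in[-1,1]^{2m}.
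\]
Since $\theta_l$ is the quotient of two of these, there are uniformly effectively open sets $O_j\subseteq\R^{2m}$ such that $\theta\notin K_j$ if and only if $\vartheta\in O_j$.

Let $W$ be the set of $(j,d,c)\in\Z\times\Z\times\Z^{2m}$, with $j=-1$ or $j\ge1$ and with $d\ge1$, such that the closed ball with center $c/d$ and radius $1/d$ lies in one of the listed balls of $O_j$. This set is recursively enumerable. By Theorem~\ref{thm:DPRM}, it is the projection of the integer zeros of some $p\in\Z[y_1,\dots,y_{k-1}]$. This fixes $k$, and we again put $q=k!$.

Let $\nu=\deg p+2$. For $\tau\ge1$ and $u\in\R^k$, define
\begin{align}
y_j&=\frac{j+1}j\,\frac{\tau u_j}{1+u_j^2}\qquad(1\le j<k),\notag\\
\Psi(\tau,u,\vartheta)&=p(y)^2+\sum_{l=1}^{2m}(y_2\vartheta_l-y_{l+2})^2\notag\\
&\quad+\frac1\tau\sum_{j=1}^k\Big(\frac{\tau^2}{1+u_j^2}\Big)^{\nu}+\frac{y_1}{1+y_1^2}.\label{eqn:Psi}
\end{align}

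\noindent\textbf{Notation:} We fix a multiple $M$ of $q$ such that $M\ge k+2$ and $M\ge2\nu+3$, and write
\begin{gather*}
\omega_n=\frac1{2n^2},\qquad\tau_n=\omega_n^{-1/(2M)},\\
u_{n,j}=S_{M/j}(\tau_n^j/q),\qquad\Psi_n(\theta)=\Psi(\tau_n,u_n,\vartheta).
\end{gather*}
Since $2n^2$ is not a square, $\tau_n^j/q$ is never an integer. By Eqn.~\eqref{eqn:cot},
\begin{equation}
u_{n,j}=1/\delta_j(\tau_n)+O(1).\label{eqn:u}
\end{equation}

\begin{lem}\label{lem:encode}
The following hold.
\begin{enumerate}
\item There is an $n_0$ such that $\Psi_n(\theta)\ge1/(10\tau_n)$ for all $n\ge n_0$ and all $\theta\in K$.
\item For $\theta\in K$, $\liminf_n\Psi_n(\theta)>0$ if and only if $\theta\in L$.
\item For $\theta\notin K$, $\liminf_n\Psi_n(\theta)\le-1/2$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $\tau=\tau_n$ and suppose $\Psi_n(\theta)<1/10$. The last term of Eqn.~\eqref{eqn:Psi} is at least $-1/2$, so each of the other three is less than $3/5$. The third gives $1+u_{n,j}^2\ge\tau^{2-1/\nu}$ for all $j$. By Eqn.~\eqref{eqn:u},
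\[
\delta=O(\tau^{-1+1/(2\nu)}),\qquad y=z(\tau)+O(\tau\delta^2).
\]
By Lemma~\ref{lem:newton}, $y=a+O(\tau^{-1+1/\nu})$ for an integer vector $a$. Also $y=O(\tau^{1/(2\nu)})$, and hence $p(y)-p(a)=O(\tau^{-1/2})$.

For $n$ beyond a threshold independent of $\theta$, the first two terms now show that $p(a)=0$ and $\sum_l(a_2\vartheta_l-a_{l+2})^2<1$. By the definition of $W$, we have $\theta\notin K_{a_1}$.

If $\theta\in K$, this forces $a_1\ge1$. Then $1/2\le y_1\le\tau$ and
\[
\Psi_n(\theta)\ge\frac{y_1}{1+y_1^2}\ge\frac1{5y_1}.
\]
This proves 1). If also $\theta\in K_j$ with $j\ge1$, then $a_1<j$, so $y_1\le j$ and $\Psi_n(\theta)\ge1/(5j)$. This proves that the lower limit is positive on $L$.

Conversely, suppose $\theta\notin K_j$, where $j=-1$ or $j\ge1$. By Dirichlet's approximation theorem there are $d$ and $c$ with $d$ arbitrarily large and $|d\vartheta-c|$ arbitrarily small. For such pairs $(j,d,c)\in W$, so $(j,d,c)$ extends to an integer zero $a$ of $p$.

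Take the sequence provided for $a$ by Lemma~\ref{lem:newton}, and replace each $\tau$ by the nearest $\tau_n$. The spacing of the $\tau_n$ is $O(\tau^{1-M})$, so each power $\tau^l$, $l\le k$, changes by $O(\tau^{-2})$. Along the resulting subsequence, $\tau_n\delta$ is bounded and $y\to a$. The third term of Eqn.~\eqref{eqn:Psi} tends to zero, and
\[
\Psi_n(\theta)\to|d\vartheta-c|^2+j/(1+j^2).
\]
Therefore $\liminf\Psi_n(\theta)\le j/(1+j^2)$. Taking $j=-1$ gives 3). If $\theta\notin L$, letting $j\to\infty$ completes 2).
\end{proof}

\section{Stability of Integral Operators}\label{sec:operators}

Let $\alg$ be the set of noncommutative polynomials, with coefficients in $\Q(i)$, in $G_D$, $G_N$ and the scalars $(1\pm i\theta_l)^{-1}$. It contains $I$, $G$, $E$ and each $\vartheta_lI$. For fixed $\theta$, its elements are complex operators of the form $\mcl P_{\{M,N_1,N_2\}}$ of~\cite{peet2018}, with polynomial kernels. Their norms are bounded uniformly in $\theta$. We now construct a matrix over $\alg$ with stability regions $K$ and $L$.

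First, we obtain $\Psi_n$ from transfer functions. For rational $c$ and integers $\mu,b\ge1$, let
\begin{align*}
D&=icG^\mu-G^{4\mu},\\
\sigma(\lambda)&=\lambda\ip{(\lambda-D)^{-1}G^{b-1}v}{v}\\
&=\sum_{l\ge1}\frac{\lambda\,l^{-2b}}{\lambda-icl^{-2\mu}+l^{-8\mu}}.
\end{align*}
The resolvent of $D$ is tame on $\Omega$, since an eigenvalue of modulus at least $|\lambda|/2$ has real part at most $-|\lambda|^4/C$. We use the following $k+2$ choices of $(c,\mu,b)$:
\begin{align*}
\sigma_j&:\ (q^{-2M/j},\,M/j,\,1),\qquad1\le j\le k,\\
\sigma_+&:\ (-1,\,2M,\,M),\qquad\sigma_-:\ (-1,\,2M,\,M+1).
\end{align*}

\begin{lem}\label{lem:signals}
There are an integer $r\ge1$ and polynomials $\alpha,\beta$ in $\sigma_1,\dots,\sigma_k,\sigma_\pm,\vartheta$, with rational coefficients, with the following properties. As functions of $\lambda$, they and their first derivatives are $O(1+|\lambda|^{-r})$ on $\Omega$. Uniformly in $\theta$, $\arg\beta(i\omega_n)\to0$ and, for large $n$,
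\[
|\beta(i\omega_n)|\ge n^{-r},\qquad
\frac{\alpha(i\omega_n)}{\beta(i\omega_n)}=\Psi_n(\theta)+O(\tau_n^{-2}).
\]
\end{lem}
\begin{proof}
Write $\tau=\tau_n$. For each choice of $(c,\mu,b)$,
\[
|\omega_n-cl^{-2\mu}|\ge l^{-4\mu}/C.
\]
This is clear when $c=-1$. Otherwise it holds because $2n^2$ and $(ql)^{2\mu}$ are distinct positive integers. Hence deleting $l^{-8\mu}$ from the denominators changes $\sigma(i\omega_n)$ by $O(\omega_n)=O(\tau^{-2M})$. At $\lambda=i\omega_n$ we obtain
\begin{align*}
\sigma_j&=-\frac{jq}{2M\tau^j}\,u_{n,j}+O(\tau^{-2M}),\\
\sigma_\pm&=\sum_{l\ge1}\frac{l^{2M-1\pm1}}{l^{4M}+\tau^{2M}}+O(\tau^{-2M}).
\end{align*}
The two functions $X^{2M-1\pm1}/(1+X^{4M})$ are even, vanish at zero, and have integrable derivatives of all orders. The substitution $X\mapsto1/X$ shows that they have the same integral $I_0>0$ over $(0,\infty)$. Poisson summation gives
\[
\sigma_\pm(i\omega_n)=I_0\,\tau^{-M\pm1/2}\big(1+O(\tau^{1-M})\big).
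\]

Now define the rational expressions
\[
\tilde\tau=\frac{\sigma_+}{\sigma_-},\quad
\tilde u_j=-\frac{2M}{jq}\tilde\tau^j\sigma_j,\quad
\tilde\Psi=\Psi(\tilde\tau,\tilde u,\vartheta),
\]
and define $\tilde y$ correspondingly. At $\lambda=i\omega_n$,
\[
\frac{\tilde\tau}\tau=1+O(\tau^{1-M}),\qquad
\frac{\tilde u_j-u_{n,j}}{1+|u_{n,j}|}=O(\tau^{1-M}).
\]
On passing from $u_n$ to $\tilde u$, the bounded quantities $1/(1+u_j^2)$ and $u_j/(1+u_j^2)$ therefore change by $O(\tau^{1-M})$. The first three terms of Eqn.~\eqref{eqn:Psi} are polynomials in these quantities, $\vartheta$ and $\tau$, of degree at most $2\nu$ in $\tau$. The last term changes by $O(\tau^{2-M})$. Since $M\ge2\nu+3$, we get $\tilde\Psi=\Psi_n+O(\tau^{-2})$.

Finally, put
\[
\beta=(\sigma_+\sigma_-)^{N_0}(1+\tilde y_1^2)\prod_{j\le k}(1+\tilde u_j^2)^{2\nu+2},\qquad\alpha=\beta\tilde\Psi.
\]
For $N_0$ large, both are polynomials. At $i\omega_n$, the value of $\beta$ is $1+o(1)$ times a real number which is at least $(I_0\tau^{-M})^{2N_0}$. The upper bounds follow from tameness of the resolvents, after increasing $r$.
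\end{proof}

\noindent\textbf{Notation:} A \emph{filter} is a quadruple $(\mcl F,\mcl B,\mcl C,\mcl D)$ of matrices over $\alg$ such that, for every $\theta$, $\mcl F$ is asymptotically stable and Eqn.~\eqref{eqn:L1} holds, and such that $(\lambda-\mcl F)^{-1}$ is tame on $\Omega$. Its transfer function is $\mcl D+\mcl C(\lambda-\mcl F)^{-1}\mcl B$. We write
\[
h(\lambda)=\frac\lambda{1+\lambda},\quad J=\bmat{0&1\\0&0},\quad\Phi=\alpha I+\beta J.
\]
The product of a $2\times2$ matrix and an operator on $H$ denotes their tensor product on $H^2$.

\begin{lem}\label{lem:filter}
For every sufficiently large integer $N$, $h^N\Phi E$ is the transfer function of a filter.
\end{lem}
\begin{proof}
Parallel connections of filters are filters, and so are series connections. For the latter, the generator is block triangular. The off-diagonal block of its semigroup is $e^{t\mcl F_2}\mcl B_2*\mcl C_1e^{t\mcl F_1}$, which is integrable and tends to zero strongly. The off-diagonal block of its resolvent is a product of tame functions.

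Thus transfer functions of filters are closed under sums, products and the formation of matrices. They include the elements of $\alg$ and $(1+\lambda)^{-1}I$, and hence $hI$.

For each $D$ above, $(D,D^8,D^8,0)$ is a filter, because
\[
\norm{D^8e^{tD}}\le C\sup_ll^{-16\mu}e^{-tl^{-8\mu}}=O((1+t)^{-2}).
\]
Dividing the identity
\[
\lambda^{16}(\lambda-D)^{-1}=D^8(\lambda-D)^{-1}D^8+\sum_{j=0}^{15}\lambda^{15-j}D^j
\]
by $(1+\lambda)^{16}$ shows that $h^{16}(\lambda-D)^{-1}$ is the transfer function of a filter. The same then holds for
\[
X_\sigma=h^{16}\big(I+D(\lambda-D)^{-1}\big)G^{b-1}.
\]
By Eqn.~\eqref{eqn:GE}, $EX_\sigma E=h^{16}\sigma E$. A product $EX_\sigma EX_{\sigma'}\cdots E$ with $d$ factors $X$ therefore equals $h^{16d}(\sigma\sigma'\cdots)E$. It suffices to take $N$ at least $16$ times the degree of $\Phi$.
\end{proof}

We now connect this filter in feedback with a pair of weakly damped oscillators with frequencies $\omega_n$.

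\begin{theorem}\label{thm:PI}
There are a square matrix $\mcl P=\mcl P(\theta)$ over $\alg$ and an integer $r_*$ with the following properties.
\begin{enumerate}
\item For $\theta\in K$, $(\lambda-\mcl P)^{-1}$ exists and is tame on $\Omega$ with exponent $r_*$. The operator $\mcl P$ is asymptotically stable if $\theta\in L$, and is not Lyapunov stable otherwise.
\item For $\theta\notin K$ and infinitely many $n$, there is a closed disc
\[
Q_n\subset\{\re\lambda>0,\ |\lambda-i\omega_n|\le\omega_n/2\}
\]
which meets $\spec\mcl P$. On the boundaries of these discs, $(\lambda-\mcl P)^{-1}$ exists and is tame with exponent $r_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\rho=3r+6$. Choose a multiple $N$ of $4$, with $N\ge r+\rho$, to which Lemma~\ref{lem:filter} applies. For a rational $\epsilon\in(0,1]$, to be fixed in Step 2, put
\[
g=\epsilon h^N\Phi,\qquad D_0=\tfrac i2G-G^{2N}.
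\]
Until $\epsilon$ is fixed, constants and thresholds do not depend on it. We have $\norm{g(\lambda)}\le C\epsilon\min(1,|\lambda|^\rho)$ on $\Omega$.

Let $D_0$ act on $H^2$. Its eigenvalues are $d_n=i\omega_n-n^{-4N}$, with orthogonal projections $\Pi_n$ of rank two. Take a filter with transfer function $gE$ and define
\[
\mcl P=\bmat{D_0-\mcl D&-\mcl C\\ \mcl B&\mcl F}.
\]
The operator $R$ of Section~\ref{sec:comparison} is then $(\lambda-D_0+gE)^{-1}$. Let $R_0=(\lambda-D_0)^{-1}$ and $\phi=\sum_nn^{-2}/(\lambda-d_n)$. Since $E$ has rank one, $R$ exists exactly when the matrix $I+\phi g$ is invertible, and
\begin{equation}
R=R_0-g(I+\phi g)^{-1}R_0ER_0.\label{eqn:SM}
\end{equation}
All $2\times2$ matrices below are polynomials in $J$, so they commute.

\emph{Step 1: Estimates near $i\omega_n$.} Write
\[
\Gamma_n=n^{-2}g(i\omega_n)=\gamma_nI+\gamma_n'J.
\]
Call $n$ \emph{regular} if $|\Psi_n(\theta)|\ge1/(10\tau_n)$. Since $\tau_n=O(n)$ and $4$ divides $N$, Lemma~\ref{lem:signals} gives, uniformly for regular $n\to\infty$,
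\begin{equation}\label{eqn:gamma}
\begin{gathered}
\arg\gamma_n'\to0,\qquad\gamma_n=\gamma_n'\Psi_n(1+o(1)),\\
\epsilon n^{-2N-r-3}/C\le|\gamma_n|\le\norm{\Gamma_n}\le C\epsilon n^{-2\rho}.
\end{gathered}
\end{equation}
Also $\gamma_n'/\gamma_n=O(n)$ and $\Phi(i\omega_n)^{-1}=O(n^{r+2})$.

Let $U_n=\{\lambda\in\Omega:|\lambda-i\omega_n|\le n^{-\rho}\}$. For $\lambda\in U_n$, put $\zeta=\lambda-d_n$. Then $|\lambda-i\omega_n|\le|\zeta|\le2n^{-\rho}$. The spacing of the $\omega_n$ shows that the $U_n$ are disjoint for large $n$, and that $R_0(I-\Pi_n)=O(n^3)$ on $U_n$. Using also $\Phi'=O(n^{2r})$ on $U_n$, we find for large regular $n$ that
\begin{equation}\label{eqn:expand}
\begin{aligned}
\phi&=(n^2\zeta)^{-1}\big(1+O(n^5|\zeta|)\big),\\
R_0ER_0&=(n\zeta)^{-2}\big(\Pi_n+O(n^4|\zeta|)\big),\\
g&=n^2\Gamma_n\big(I+O(n^{\rho-4}|\zeta|)\big).
\end{aligned}
\end{equation}

Suppose in addition that
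\begin{equation}
|\zeta+\gamma_n|\ge|\gamma_n|/2.\label{eqn:away}
\end{equation}
Then
\[
\Theta:=(\zeta+\Gamma_n)^{-1}\Gamma_n=\frac{\gamma_nI}{\zeta+\gamma_n}+\frac{\gamma_n'\zeta J}{(\zeta+\gamma_n)^2}=O(n).
\]
By Eqn.~\eqref{eqn:expand},
\[
I+\phi g=\zeta^{-1}(\zeta+\Gamma_n)\big(I+O(n^{\rho-3}|\zeta|)\big),
\]
and this is invertible for large $n$. The term subtracted in Eqn.~\eqref{eqn:SM} is therefore $\zeta^{-1}\Theta(\Pi_n+O(n^{\rho-3}|\zeta|))$. Since $\zeta^{-1}(I-\Theta)=(\zeta+\Gamma_n)^{-1}$, we obtain
\begin{equation}\label{eqn:local}
\begin{gathered}
R=(\zeta+\Gamma_n)^{-1}\Pi_n+O(n^{\rho-2}),\\
(\zeta+\Gamma_n)^{-1}=O(n/|\gamma_n|).
\end{gathered}
\end{equation}

\emph{Step 2: The case $\theta\in K$.} By Lemma~\ref{lem:encode} and Eqn.~\eqref{eqn:gamma}, we may choose $n_0$, independently of $\theta$ and $\epsilon$, so that for $n\ge n_0$ Step 1 applies, $\re\gamma_n\ge|\gamma_n|/2$, and $\norm{\Gamma_n}\le n^{-\rho}/2$. As $\re\zeta>0$, Eqns.~\eqref{eqn:away} and~\eqref{eqn:local} hold on all of $U_n$.

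On the rest of $\Omega$ we have $|\lambda-d_n|\ge n^{-\rho}/C$ for every $n$. For $n<n_0$ this follows from $\re d_n<0$. Treating separately the $n$ with $|d_n|\le|\lambda|/2$, we get
\[
\norm{R_0}\le C(|\lambda|^{-1}+|\lambda|^{-\rho/2})
\]
there. Hence $\norm{\phi g}\le C\epsilon$, and we fix $\epsilon$ so that this is at most $1/2$. By Eqn.~\eqref{eqn:SM}, $\norm{R-R_0}\le C/(1+|\lambda|^2)$ outside $\bigcup_{n\ge n_0}U_n$. Together with Eqns.~\eqref{eqn:gamma} and~\eqref{eqn:local}, this shows that $R$ is tame on $\Omega$. By Eqn.~\eqref{eqn:block}, so is $(\lambda-\mcl P)^{-1}$.

We compare $\mcl P$ with the compact operator
\[
\mcl M=D_0-\sum_{n\ge n_0}\Gamma_n\Pi_n,
\]
whose eigenvalues have negative real parts. If $l\ge n_0$ and $\lambda\in\Omega\setminus U_l$, then the $l$th blocks of $(\lambda-\mcl M)^{-1}$ and $R_0$ differ by at most
\[
2\norm{\Gamma_l}/|\lambda-d_l|^2\le C/(1+|\lambda|^2).
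\]
Using Eqn.~\eqref{eqn:local} on the $U_n$, we see that Lemma~\ref{lem:compare} applies with the integrable function
\[
\psi(\omega)=\frac C{1+\omega^2}+C\sum_{n\ge n_0}n^{\rho-2}\,\mathbf 1_{\{|\omega-\omega_n|\le n^{-\rho}\}}.
\]

For $n\ge n_0$, the $n$th block of $e^{t\mcl M}$ is $e^{t(d_n-\gamma_n)}(I-t\gamma_n'J)$. By Eqn.~\eqref{eqn:gamma}, $n^{-4N}=o(|\gamma_n|)$. For large $n$, the supremum over $t$ of the norm of this block is thus within constant factors of
\[
1+\frac{|\gamma_n'|}{\re\gamma_n+n^{-4N}}=1+\frac{1+o(1)}{\Psi_n(\theta)}.
\]
By Lemma~\ref{lem:encode}, $\mcl M$ is Lyapunov stable exactly when $\theta\in L$. In that case it is asymptotically stable, since each block decays. Lemma~\ref{lem:compare} now proves 1).

\emph{Step 3: The case $\theta\notin K$.} Infinitely many $n$ satisfy $\Psi_n(\theta)\le-1/4$. These are regular, and $\arg(-\gamma_n)\to0$ along them. Let $Q_n$ be the disc $|\zeta+\gamma_n|\le|\gamma_n|/2$. By Eqn.~\eqref{eqn:gamma}, for large $n$ it lies in $U_n$ and in the open right half-plane.

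By Eqn.~\eqref{eqn:expand}, the diagonal entry of $\zeta(I+\phi g)$ equals $\zeta+\gamma_n+o(|\gamma_n|)$ on $Q_n$. Rouch\'e's theorem gives a zero in $Q_n$, which is a point of $\spec\mcl P$. On the boundary of $Q_n$, Eqn.~\eqref{eqn:away} holds, so tameness follows as in Step 2 and with the same exponent.
\end{proof}

\section{Characterization of Stability Regions}\label{sec:main}

It remains to realize $\mcl P$ by a PDE and to prove the converse. Both parts use the following description of the spectrum, which is familiar for reaction-diffusion-ODE systems; cf.~\cite{marciniak}. Partition $x=(x_0,x_1)$ into its immobile and remaining components, and partition $A(\theta)$ into blocks $A_{jl}$ accordingly.

\begin{lem}\label{lem:spectrum}
For a family of either type, there is a computable function $\chi(\lambda,\theta)$, defined for $\lambda\notin\spec A_{00}$ and analytic in $\lambda$, such that
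\[
\spec\mcl A(\theta)=\spec A_{00}\cup\{\lambda:\chi(\lambda,\theta)=0\}.
\]
The zeros of $\chi(\cdot,\theta)$ are isolated and are eigenvalues.
\end{lem}
\begin{proof}
Let $\mcl L$ be the differential part, acting on $x_1$. It has compact resolvent. For $\lambda\notin\spec A_{00}$, eliminating $x_0$ leaves
\[
\lambda-\mcl L-A_{11}-A_{10}(\lambda-A_{00})^{-1}A_{01}.
\]
This operator is Fredholm of index zero, and its kernel is given by a constant-coefficient ordinary differential equation. Let $\chi$ be the determinant obtained by inserting the fundamental matrix of this equation in the boundary conditions. It is nonzero for large positive $\lambda$, so its zeros are isolated.

Suppose instead that $A_{00}a=\lambda a$ with $a\neq0$. Take $x_0=ae_n$ and $x_1=(I-\mcl L)^{-1}A_{10}x_0$. By compactness, $\norm{x_1}\to0$ as $n\to\infty$. Since $\norm{(\mcl A-\lambda)x}$ is at most a constant multiple of $\norm{x_1}$, we have $\lambda\in\spec\mcl A$.
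\end{proof}

\begin{theorem}\label{thm:main}
Let $L\subseteq K\subseteq\R^m$. The following are equivalent.
\begin{enumerate}
\item $K$ is effectively closed and $L$ is an effective $F_\sigma$ set.
\item Some reaction-diffusion family, as defined in Section~\ref{sec:prelims}, is spectrally stable exactly on $K$ and Lyapunov stable exactly on $L$.
\item The same holds for some hyperbolic family.
\end{enumerate}
The families in 2) and 3) can be chosen to be asymptotically stable for every $\theta\in L$, and to have infinitely many eigenvalues with positive real part for every $\theta\notin K$.
\end{theorem}
\begin{proof}
\emph{Sufficiency of 1).} Take $\mcl P$ and $r_*$ from Theorem~\ref{thm:PI}. We first express each generator of $\alg$ as the static response of a stable system $\xi_t=\mcl T\xi+f$.
\begin{itemize}
\item For $(1\pm i\theta_l)^{-1}$, take $\mcl T=-(1\pm i\theta_l)I$.
\item For $G_D$ and $G_N$ in the reaction-diffusion case, take $\mcl T=\partial_s^2$ with condition (D) or (N).
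\item For $G_D$ and $G_N$ in the hyperbolic case, take $\mcl T\xi=(\partial_s\xi_2,\partial_s\xi_1-\xi_2)$ with condition (D) or (N). The input enters the first equation, and the output is $\xi_1$.
\end{itemize}
In every case, the resolvent of $\mcl T$ is bounded on $\re\lambda\ge-1/8$, uniformly in $\theta$. This is clear in the first case, and in the second $\mcl T$ is self-adjoint and at most $-1/4$. In the third, a trigonometric basis splits $\mcl T$ into blocks $\left[\begin{smallmatrix}0&-\kappa\\ \kappa&-1\end{smallmatrix}\right]$ with $\kappa\ge1/2$, and possibly one scalar block $-1$. The eigenvalues of the former have real part $-1/2$, and their eigenvectors tend to an orthonormal pair as $\kappa\to\infty$.

Next, we make each response constant to high order at $\lambda=0$. Let $d=2r_*$ and
\[
\ell(\lambda)=\lambda\left(\frac\lambda{\lambda+1/(8d)}\right)^{d}.
\]
Since $|1-X^d|\le d|1-X|$ for $|X|\le1$, we have $|\lambda-\ell(\lambda)|\le1/8$ on $\re\lambda\ge0$. The proper rational function $\lambda-\ell(\lambda)$ has a realization $a_0+c_0(\lambda-F_0)^{-1}b_0$ with rational entries and $F_0$ Hurwitz. Adjoin immobile components $\xi'$ to form the \emph{cell}
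\[
\xi_t=\mcl T\xi+a_0\xi+c_0\xi'+f,\qquad\xi_t'=F_0\xi'+b_0\xi.
\]
Its transfer function is $(\ell(\lambda)-\mcl T)^{-1}$. Its resolvent is bounded on $\re\lambda\ge0$, so it is exponentially stable. By the resolvent identity, its transfer function differs from $(-\mcl T)^{-1}$ by $O(\min(1,|\lambda|^d))$.

Let $P_0$ be the constant term of $\mcl P$. Replace each remaining monomial in each entry of $\mcl P$ by a series connection of cells. We obtain an exponentially stable generator $\mcl F_1$ and constant matrices $B$, $C_1$ such that
\[
\norm{P_0+C_1(\lambda-\mcl F_1)^{-1}B-\mcl P}\le C\min(1,|\lambda|^d)
\]
on $\Omega$. For a rational $\eta\in(0,1]$, consider
\begin{equation}
\mcl A(\theta)=\bmat{\eta P_0&\eta C_1\\ B&\mcl F_1}.\label{eqn:final}
\end{equation}
This is a family of the required type with coefficients in $\Q(i)$. It is affine in $\theta$, because $\theta$ occurs only in the operators $\mcl T$. Separating real and imaginary parts gives a rational family. Its complexification is the direct sum of Eqn.~\eqref{eqn:final} and its conjugate, so it suffices to analyze Eqn.~\eqref{eqn:final}.

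For this operator, the function $R$ of Section~\ref{sec:comparison} satisfies
\begin{gather*}
\eta R(\eta\lambda)=(\lambda-\mcl P-\Delta(\lambda))^{-1},\\
\norm{\Delta(\lambda)}\le C\min(1,|\eta\lambda|^{2r_*}),
\end{gather*}
with $C$ independent of $\eta$.

Let $\theta\in K$. Considering $|\lambda|\le1$ and $|\lambda|\ge1$ separately, tameness gives $\norm{\Delta}\,\norm{(\lambda-\mcl P)^{-1}}\le C\eta$ on $\Omega$. Fix $\eta$, independently of $\theta$, so that this is at most $1/2$. Then $R$ exists on $\Omega$, so $\mcl A(\theta)$ is spectrally stable. Furthermore,
\begin{align*}
\norm{\eta R(\eta\lambda)-(\lambda-\mcl P)^{-1}}&\le2\norm\Delta\,\norm{(\lambda-\mcl P)^{-1}}^2\\
&\le C/(1+|\lambda|^2).
\end{align*}
Thus Lemma~\ref{lem:compare} applies with $\mcl M=\eta\mcl P$. It shows that $\mcl A(\theta)$ is asymptotically stable on $L$ and not Lyapunov stable on $K\setminus L$.

Let $\theta\notin K$, and consider one of the discs $Q_n$ with $n$ large. On $Q_n$ we have $\Delta=O(\omega_n^{2r_*})$, so $(\lambda-\mcl P-\Delta)^{-1}=O(\omega_n^{-r_*})$ on its boundary. If $\eta Q_n$ did not meet $\spec\mcl A(\theta)$, the maximum principle would extend this bound to all of $Q_n$. A Neumann series would then invert $\lambda-\mcl P$ on $Q_n$, which is a contradiction. Hence $\mcl A(\theta)$ has infinitely many spectral points with positive real part. By Lemma~\ref{lem:spectrum}, all but finitely many are eigenvalues.

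\emph{Necessity of 1).} By Lemma~\ref{lem:spectrum}, spectral stability fails exactly when $\det(\lambda-A_{00})$ or $\chi$ has a zero with positive real part. Let $f$ be either function. Its zeros are isolated. By the minimum modulus principle, it has such a zero if and only if
\[
|f(\lambda_0)|<\min_{\lambda\in\partial Q}|f(\lambda)|
\]
for some closed rational disc $Q$, with center $\lambda_0$, contained in the open right half-plane and in the domain of $f$. These are strict inequalities on compact sets for computable functions of $(\lambda,\theta)$. They therefore hold on an effectively open set of $\theta$, uniformly in $Q$. Hence $K$ is effectively closed.

The semigroup generated by the differential part is an explicit trigonometric series and is computable on $L_2$. The Dyson--Phillips series~\cite{engel} builds $e^{t\mcl A(\theta)}$ from it, and its $j$th term has norm at most $(t\norm{A(\theta)})^j/j!$. Thus $\norm{e^{t\mcl A(\theta)}x}$ is a computable function of $\theta$, uniformly in rational $t\ge0$ and rational polynomial $x$. The sets
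\[
\{\theta:\norm{e^{t\mcl A(\theta)}x}\le j\norm x\text{ for all such }t,x\},\quad j\ge1,
\]
are therefore uniformly effectively closed. Their union is $L$.
\end{proof}

\section{Examples and Analysis}\label{sec:examples}

Each example below follows from Theorem~\ref{thm:main}, and holds both for reaction-diffusion and for hyperbolic families.

\noindent\textbf{Example 1:} Take $K=\R$ and $L=\Q$. The resulting system never has spectrum in the open right half-plane. All solutions tend to zero if $\theta$ is rational, and some solution is unbounded if $\theta$ is irrational. Unlike the delays and lengths in~\cite{avellar,dager}, the parameter enters only through a bounded term of order zero.

\noindent\textbf{Example 2:} The escape criterion shows that the Mandelbrot set is effectively closed. Hence there is a two-parameter family which is asymptotically stable on this set and has an exponentially growing solution everywhere else.

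\noindent\textbf{Example 3:} There is an effectively closed subset of $[0,1]$ which has positive measure and contains no computable number~\cite{kreisel}. With $K=L$ equal to this set, a uniformly chosen parameter stabilizes the system with positive probability, but no computable parameter does.

\noindent\textbf{Example 4:} Let $K=L$ be obtained from $\R$ by removing $(j-\frac12,j+\frac12)$ whenever the $j$th Turing machine halts. The system with matrix $B_0+jB_1$ has an exponentially growing solution if the machine halts, and is asymptotically stable otherwise. Thus all three notions of stability are undecidable, even for a fixed number of components.

Moreover, the non-halting machines are not recursively enumerable. Any algorithm which accepts only spectrally stable systems must therefore fail to accept infinitely many asymptotically stable members of this family. This applies to every computable hierarchy of LMI tests, including the Lyapunov stability tests of~\cite{peet2026} with unrestricted polynomial degree.

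\noindent\textbf{Example 5:} Take $K=\R$, and let $L$ be the set of indices of finite recursively enumerable sets. This shows that Lyapunov stability of a given rational system is $\Sigma^0_2$-hard. The proof of necessity in Theorem~\ref{thm:main} is uniform in the system. Hence Lyapunov stability is $\Sigma^0_2$-complete and, by Example~4, spectral stability is $\Pi^0_1$-complete.

\noindent\textbf{Example 6:} Replace $B_0$ by $B_0-I$ in any of these families. Then $L$ is exactly the set of $\theta$ for which $\norm{x(t)}\le C_\theta e^{-t}\norm{x(0)}$ for some $C_\theta$. The characterization of $L$ therefore also applies to exponential decay at a prescribed rate.

Finally, we show that the conclusion of Example~4 requires all three kinds of component.

\begin{lem}\label{lem:sharp}
Consider reaction-diffusion systems as in Section~\ref{sec:prelims} with a given rational matrix $A$. If all diffusing components have the same boundary condition, then the three notions of stability are decidable. Among systems with no immobile components, the asymptotically stable ones are recursively enumerable.
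\end{lem}
\begin{proof}
In the first case, $\mcl A$ is the orthogonal sum of the matrices $T(\mu)=A-\mu A_2$, where $\mu$ runs through $\mu_n=n^2$ or through $\mu_n=(n-\frac12)^2$. By Lemma~\ref{lem:spectrum}, spectral stability is equivalent to that of $A_{00}$ and of every $T(\mu_n)$.

By the Kreiss matrix theorem~\cite{kreiss}, Lyapunov stability holds if and only if there is one $c$ such that, for every $\mu=\mu_n$, some $P$ satisfies
\[
I\le P\le cI,\qquad T(\mu)^TP+PT(\mu)\le0.
\]
Asymptotic stability requires in addition that every $T(\mu_n)$ be Hurwitz. These conditions on $\mu$, and the infimum $c(\mu)\in[1,\infty]$ of admissible $c$, are semialgebraic. Quantifier elimination computes a threshold beyond which the conditions do not change and $c(\mu)$ is monotone. It also decides whether $c(\mu)$ is bounded there. Only finitely many $\mu_n$ remain to be checked.

In the second case, the semigroup is analytic and the resolvent is compact. Every eigenvalue satisfies $\re\lambda\le\norm A$ and $|\im\lambda|\le\norm A$. Asymptotic stability is thus equivalent to $\min|\chi|>0$ on a known compact rectangle. When true, this can be verified in finite time.
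\end{proof}

\section{Conclusion}

We have characterized the spectral and Lyapunov stability regions of rational affine families of reaction-diffusion and hyperbolic systems on $[0,\pi]$, with immobile components allowed. Apart from being nested, these regions are restricted only by computability. In particular, these classes admit no counterpart of the Routh--Hurwitz test, and the conservatism of computable Lyapunov tests cannot be removed altogether.

Several questions remain. Our systems have very many components, and we do not know how few suffice for undecidability. The arithmetic argument uses the length $\pi$, and we do not know whether the theorem holds for constant rational coefficients on $[0,1]$. Finally, we claim no exponential rate on $L$, and we have not characterized the regions of exponential stability with an unspecified rate, which are always open.

\begin{thebibliography}{99}
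\bibitem{valmorbida} G.~Valmorbida, M.~Ahmadi, and A.~Papachristodoulou, ``Stability analysis for a class of partial differential equations via semidefinite programming,'' \emph{IEEE Trans. Automat. Control}, vol.~61, 2016.
\bibitem{peet2018} M.~M. Peet, ``A new state-space representation for coupled PDEs and scalable Lyapunov stability analysis in the SOS framework,'' arXiv:1803.07290, 2018.
\bibitem{peet2021} M.~M. Peet, ``A partial integral equation (PIE) representation of coupled linear PDEs and scalable stability analysis using LMIs,'' \emph{Automatica}, vol.~125, 2021.
\bibitem{peet2026} M.~M. Peet, ``Hierarchical stability and Lyapunov conditions for linear PDEs,'' arXiv:2603.17536, 2026.
\bibitem{blondel} V.~D. Blondel and J.~N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems Control Lett.}, vol.~41, 2000.
\bibitem{korda} M.~Korda, ``Lyapunov stability of polynomial vector fields is undecidable,'' arXiv:2609.22058, 2026.
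\bibitem{shevchenko} I.~O. Shevchenko, J.~Liu, and X.~Liu, ``Global asymptotic stability of homogeneous polynomial vector fields is undecidable,'' arXiv:2610.12434, 2026.
\bibitem{bausch} J.~Bausch, T.~S. Cubitt, and J.~D. Watson, ``Uncomputability of phase diagrams,'' \emph{Nature Commun.}, vol.~12, 2021.
\bibitem{avellar} C.~E. Avellar and J.~K. Hale, ``On the zeros of exponential polynomials,'' \emph{J. Math. Anal. Appl.}, vol.~73, 1980.
\bibitem{dager} R.~D\'ager and E.~Zuazua, \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures}. Springer, 2006.
\bibitem{richardson} D.~Richardson, ``Some undecidable problems involving elementary functions of a real variable,'' \emph{J. Symbolic Logic}, vol.~33, 1968.
\bibitem{laczkovich} M.~Laczkovich, ``The removal of $\pi$ from some undecidable problems involving elementary functions,'' \emph{Proc. Amer. Math. Soc.}, vol.~131, 2003.
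\bibitem{adamczewski} B.~Adamczewski and J.~Konieczny, ``Bracket words: a generalisation of Sturmian words arising from generalised polynomials,'' arXiv:2203.10814, 2022.
\bibitem{collins} P.~Collins, B.~Hanzon, and E.~Neumann, ``On positivity of exponential-trigonometric polynomials and irrationality exponents,'' in \emph{Proc. MFCS}, LIPIcs vol.~386, 2026.
\bibitem{bertin} M.~J. Bertin et al., \emph{Pisot and Salem Numbers}. Birkh\"auser, 1992.
\bibitem{kokotovic} P.~Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly, \emph{Singular Perturbation Methods in Control}. Academic Press, 1986.
\bibitem{weihrauch} K.~Weihrauch, \emph{Computable Analysis}. Springer, 2000.
\bibitem{matiyasevich} Y.~Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{engel} K.-J. Engel and R.~Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.
\bibitem{marciniak} A.~Marciniak-Czochra, G.~Karch, and K.~Suzuki, ``Instability of Turing patterns in reaction-diffusion-ODE systems,'' \emph{J. Math. Biol.}, vol.~74, 2017.
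\bibitem{kreisel} G.~Kreisel and D.~Lacombe, ``Ensembles r\'ecursivement mesurables et ensembles r\'ecursivement ouverts ou ferm\'es,'' \emph{C. R. Acad. Sci. Paris}, vol.~245, 1957.
\bibitem{kreiss} H.-O. Kreiss, ``\"Uber Matrizen die beschr\"ankte Halbgruppen erzeugen,'' \emph{Math. Scand.}, vol.~7, 1959.
\end{thebibliography}
\end{document}
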